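\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}_\beta}
\newcommand{\Cb}{\mathcal{C}_\beta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{On the critical tail for the mean-field limit\\ of consensus based sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus based sampling (CBS) moves a swarm of particles using its weighted mean and covariance. Ko\ss, Weissmann and Zech proved its mean-field limit for costs of quadratic growth and initial laws with six moments. We study how far these hypotheses can be relaxed, for locally Lipschitz costs that are bounded below and initial laws with finite, invertible covariance. In dimension $d\ge3$ the borderline is an initial tail of size
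\[
R^{-d}\exp\big(\kappa\sqrt{\log R\,\log\log R}\,\big).
\]
For small $\kappa>0$, this tail bound gives the mean-field limit for every such cost and every time horizon. For large $\kappa$ we construct smooth data whose mean-field covariance explodes in finite time. From that time on the empirical measures have no limit, although every finite swarm exists forever. In particular, six moments suffice for all such costs exactly when $d\le6$. If the target density is also required to be integrable, then $p\ge2$ moments suffice exactly when $p\ge(1-\beta)d$, where $\beta$ is the weight parameter.
\end{abstract}

\section{Introduction}
Consensus based methods explore a cost function $f:\R^d\to\R$ with interacting particles and use no derivatives of $f$. They were introduced for optimization (CBO) in \cite{cbo} and adapted to sampling in \cite{cbs}. The particles communicate through the weight $\omega:=e^{-\beta f}$, where $\beta>0$. For a probability measure $\eta$ put $L_\beta\eta:=\omega\eta/\int\omega\dd\eta$, and let $\M(\eta)$ and $\Cb(\eta)$ be the mean and the covariance matrix of $L_\beta\eta$.

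Most guarantees for these methods concern infinitely many particles. They apply to a finite swarm only when the swarm is close to its mean-field limit, so one would like to know for which data this limit is valid.

\subsection{Consensus methods driven by the weighted covariance}
Fix $\lambda>0$. We consider the system
\begin{equation}\label{eq:part}
\mathrm d\theta^j_t=-(\theta^j_t-\M(\rho^J_t))\dd t+\sqrt{2\lambda^{-1}\Cb(\rho^J_t)}\dd W^j_t,
\qquad \rho^J_t:=\frac1J\sum_{j=1}^J\delta_{\theta^j_t},
\end{equation}
with independent Brownian motions $W^j$ and, independently of them, iid initial positions of law $\rho_0$. The choice $\lambda=(1+\beta)^{-1}$ is used to sample approximately from the density proportional to $e^{-f}$, and $\lambda=1$ is used to minimize $f$. Our results hold for all $\beta,\lambda>0$. The candidate limit as $J\to\infty$ is the McKean--Vlasov equation
\begin{equation}\label{eq:mv}
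\mathrm d\bar\theta_t=-(\bar\theta_t-\M(\rho_t))\dd t+\sqrt{2\lambda^{-1}\Cb(\rho_t)}\dd W_t,
\qquad \rho_t=\operatorname{Law}(\bar\theta_t).
\end{equation}

Ko\ss, Weissmann and Zech \cite[Theorem 3.3]{kwz} show that $\rho^J_t\to\rho_t$ on bounded time intervals. They assume a weighted Lipschitz bound and two-sided quadratic growth for $f$, a finite sixth moment for $\rho_0$, and a positive lower bound for $\Cb(\rho_t)$. Quadratic growth lets them bound the second moment of $L_\beta\eta$ by an affine function of that of $\eta$. It excludes heavy-tailed targets and costs with low values far from the origin. The finite system needs no growth condition at all, which suggests that the condition might be an artifact of the proof. We show that under their moment assumption it is one precisely when $d\le 6$.

\subsection{Related Work}
For the original CBO dynamics, well-posedness of the mean-field equation is due to \cite{cctt}, and convergence of the particles was obtained by compactness in \cite{hq}. For \eqref{eq:part}, the closest results are \cite{kwz} and the quantitative theory of Gerber, Hoffmann and Vaes \cite{ghv}. The latter covers bounded costs and costs with matching polynomial upper and lower growth, and it requires nondegeneracy only at time zero. Its main theorems leave out costs whose two growth exponents differ.

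Sun \cite{sun} proves global well-posedness for isotropic CBO with four initial moments and sufficiently regular weights that decay faster than every power. His proof, like ours, bounds the normalizing constant from below along the flow, but the noise in that model is not given by a covariance. Maximal solutions and blow-up for McKean--Vlasov diffusions are studied in \cite{hls}, with an application to anisotropic CBO. We are not aware of a published example of explosion for \eqref{eq:mv}.

Two of our tools are classical. Uniqueness at time zero uses the argument of Nagumo \cite{nagumo}. The completion of the square in Lemma~\ref{lem:loss} is the one behind the Harnack inequality of Li and Yau \cite{liyau}.

\subsection{Our contribution}
Throughout, $f$ is locally Lipschitz and bounded below, and $\rho_0$ has a finite, invertible covariance. We first show that the mean-field limit holds exactly up to the lifetime $T_*$ of \eqref{eq:mv}. From $T_*$ on, every ball of fixed radius contains a vanishing fraction of the swarm.

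Our main result, Theorem~\ref{thm:main}, locates the initial tails for which $T_*$ can be finite. We construct an exploding solution in every dimension $d\ge3$. We then prove that its tail is optimal, in the polynomial exponent and also in the order $\sqrt{\log R\log\log R}$ of the logarithm of the correction factor. The correction arises because an exploding solution must keep replacing the mass that dominates its weighted law, and each replacement has a cost that depends on its duration.

\paragraph{Structure} Section~\ref{sec:life} treats the lifetime and Section~\ref{sec:tail} the critical tail. The main text contains the statements, the construction and the final deduction. The remaining proofs are in the appendices.

\paragraph{Notation} We write $\jx=(1+|x|^2)^{1/2}$, $|E|$ for the volume of a set, and $B(x,r)$ for a closed ball. The laws on $\R^d$ with finite $p$-th moment form $\PM_p$, and $W_2$ is the Wasserstein distance on $\PM_2$. Symmetric matrices are ordered by $\preceq$, and $\|v\|_A:=(v^\top A^{-1}v)^{1/2}$ for $A\succ0$. Positive constants $c,C$ may change from line to line. For $R\ge e$ we set
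\[
\Psi(R):=\exp\sqrt{\log R\,\log\log R}.
\]

\section{Lifetime of the Mean-Field Limit}\label{sec:life}
The following two assumptions are in force for the rest of the paper.

\begin{assumption}\label{asp:f}
The cost $f$ is locally Lipschitz and bounded below. Adding a constant, we take $f\ge0$, so that $0<\omega\le1$.
\end{assumption}

\begin{assumption}\label{asp:rho}
The law $\rho_0$ belongs to $\PM_2$ and is not supported in an affine hyperplane.
\end{assumption}

System \eqref{eq:part} then has a unique global strong solution, by Theorem~\ref{thm:ghv}. The hyperplane condition says that $\Cb(\rho_0)\succ0$, which is \cite[Assumption 3.2]{kwz} at time zero.

We require of a solution of \eqref{eq:mv} that $M_t:=\M(\rho_t)$ and $K_t:=\Cb(\rho_t)$ be locally bounded in $t$. Let $\eta[t,a,\Sigma]$ denote the law of $e^{-t}\bar\theta_0+a+\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian vector independent of $\bar\theta_0\sim\rho_0$. Variation of constants gives $\rho_t=\eta[t,a_t,\Sigma_t]$, with $a_0=0$, $\Sigma_0=0$ and
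\begin{equation}\label{eq:ode}
\dot a=-a+\M(\eta[t,a,\Sigma]),\qquad \dot\Sigma=-2\Sigma+2\lambda^{-1}\Cb(\eta[t,a,\Sigma]).
\end{equation}
Conversely, a solution of \eqref{eq:ode} turns \eqref{eq:mv} into a linear SDE whose solution has these laws. Strong existence and uniqueness for \eqref{eq:mv} therefore reduce to the next lemma.

\begin{lemma}\label{lem:ode}
Equation \eqref{eq:ode} has a unique maximal solution, defined on $[0,T_*)$ with $T_*\in(0,\infty]$. For $0<t<T_*$ we have $\Sigma_t\succ0$ and $K_t\succ0$. If $T_*<\infty$, then $(a_t,\Sigma_t)$ is unbounded.
\end{lemma}

To control the weights we keep track of the starting point $y$ of the mass that is now at $x$. For $0<t<T_*$ define
\[
\pi(\mathrm dx,\mathrm dy):=\omega(x)\dd x\,\rho_0(\mathrm dy),\qquad
\xi_t:=x-e^{-t}y-a_t,\qquad q_t:=e^{-\frac12\|\xi_t\|_{\Sigma_t}^2},\qquad H_t:=\int q_t\dd\pi .
\]
The $x$-marginal of $q_t\pi/H_t$ is $L_\beta\rho_t$, and $H_t=\sqrt{\det(2\pi\Sigma_t)}\int\omega\dd\rho_t$ (with $2\pi$ the usual constant). The measure $q_t\pi$ can gain mass very quickly. Its relative rate of loss, however, has a bound that involves neither $f$ nor $\rho_0$.

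\begin{lemma}\label{lem:loss}
For $0<s<t<T_*$,
\begin{equation}\label{eq:loss}
\int(q_s-q_t)_+\dd\pi\le\frac{\lambda d}{4}\int_s^tH_r\dd r,
\qquad\text{and}\qquad H_s\le e^{\lambda d(t-s)/4}H_t.
\end{equation}
If $T_*<\infty$, then a diagonal entry of $\Sigma_t$ tends to infinity as $t\uparrow T_*$.
\end{lemma}

The lifetime separates two behaviors of the particle system.

\begin{theorem}\label{thm:life}
Under Assumptions~\ref{asp:f} and \ref{asp:rho}, the following limits hold in probability as $J\to\infty$.
\begin{enumerate}
\item[(i)] If $T<T_*$, then $\sup_{t\le T}W_2(\rho^J_t,\rho_t)\to0$.
\item[(ii)] If $T_*\le T<\infty$, then $\sup_{t\in[T_*,T]}\sup_{x\in\R^d}\rho^J_t(B(x,r))\to0$ for every $r>0$.
\end{enumerate}
\end{theorem}

In case (ii), neither a subsequence nor a recentering of the swarm restores convergence to a probability measure.

\section{The Critical Tail}\label{sec:tail}
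We measure the confinement provided by $f$ with an exponent $\nu\in(0,d]$.

\begin{assumption}\label{asp:nu}
There is $C$ such that $\int_E\omega\dd x\le C|E|^{\nu/d}$ for all Borel sets $E\subset\R^d$.
\end{assumption}

For $\nu=d$ this is no restriction. For $\nu<d$ it holds if $\omega\le C\jx^{\nu-d}$, by comparing $E$ with the centered ball of equal volume. It also holds if $\omega\in L^{d/(d-\nu)}$, by H\"older's inequality.

\begin{theorem}\label{thm:main}
Let $\beta,\lambda>0$ and $2<\nu\le d$, and put
\[
\kappa_1:=\frac1{10}\Big(d+1+\frac2{\nu-2}\Big)^{-1/2},\qquad \kappa_2:=4d^2+10d+8 .
\]
\begin{enumerate}
\item[(a)] If Assumptions~\ref{asp:f}, \ref{asp:rho} and \ref{asp:nu} hold and
$\rho_0(|y|>R)=O(R^{-\nu}\Psi(R)^{\kappa_1})$ as $R\to\infty$, then $T_*=\infty$.
\item[(b)] For every $T>0$ there are $f$ and $\rho_0$ satisfying the same three assumptions, with
$\rho_0(|y|>R)=O(R^{-\nu}\Psi(R)^{\kappa_2})$, for which $T_*<T$. Here $\rho_0$ has a smooth positive density, and $f$ is smooth with
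\begin{equation}\label{eq:fprop}
(d-\nu)\log\jx\le\beta f(x)\le(d+3)\log\jx,\qquad |\nabla f(x)|\le C\min(1,|x|).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mom}
Let $d\ge1$, $p\ge2$, $\gamma\ge0$ and $\beta,\lambda>0$. Among data satisfying Assumptions~\ref{asp:f} and \ref{asp:rho}, we have $T_*=\infty$ for all $\rho_0\in\PM_p$ and
\begin{enumerate}
\item[(i)] all $f$, if and only if $p\ge d$;
\item[(ii)] all $f$ such that $\beta f-\gamma\log\jx$ is bounded below, if and only if $p\ge d-\gamma$;
\item[(iii)] all $f$ with $\int e^{-f}\dd x<\infty$, if and only if $p\ge(1-\beta)d$.
\end{enumerate}
\end{corollary}

The cost in (b) satisfies parts 1 and 2 of \cite[Assumption 2.1]{kwz}, and for $\nu>6$ the initial law has six moments. Thus for $d\ge7$, deleting the quadratic lower bound makes both the tightness result \cite[Lemma 3.5]{kwz} and the existence result \cite[Theorem 3.10]{kwz} false.

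The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item An explosion must be driven by mass that started far out (Lemma~\ref{lem:growth}).
\item Suppose the tail at radii $e^{\Theta(\Lambda)}$ exceeds $R^{-\nu}$ by at most a factor $G$. Whenever distant mass drives the growth, $H_t\le G^2$ (Lemma~\ref{lem:fast}).
\item Each time the solution grows by a suitable power of $G$, a fixed fraction of $q_t\pi$ is lost. By \eqref{eq:loss}, this multiplies $H_t$ by at least a constant over the time taken (Lemma~\ref{lem:renew}). Fitting $m\asymp\Lambda/\log G$ such steps into bounded time requires $m\log m\lesssim\log G$, that is, $\log G\gtrsim\sqrt{\Lambda\log\Lambda}$.
\item A chain of Gaussian components, each of which triggers the next, attains this order (Proposition~\ref{prop:relay}).
\end{enumerate}

\subsection{Growth estimates}
Define
\[
S_t:=(e^2+|a_t|^2+\Tr\Sigma_t)^{1/2},\qquad \ell_t:=(\det\Sigma_t)^{1/(2d)}\le S_t,\qquad
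F_t:=S_t^{-2}\int_{|y|>S_t}|y|^2q_t\dd\pi .
\]

\begin{lemma}\label{lem:growth}
Let Assumption~\ref{asp:nu} hold. If $T_*<\infty$, there are $c_0,C_1>0$ such that on $[T_*/2,T_*)$
\begin{equation}\label{eq:growth}
H_t\ge c_0,\qquad \frac{\mathrm d}{\mathrm dt}\log S_t\le C_1\Big(\log S_t+\frac{F_t}{H_t}\Big),\qquad
F_t\le C_1\frac{\ell_t^\nu}{S_t^2}\int_{|y|>S_t}|y|^2\dd\rho_0 .
\end{equation}
Consequently $T_*=\infty$ whenever $\rho_0\in\PM_{\max(2,\nu)}$.
\end{lemma}

\subsection{The cost of fast growth}\label{sec:cost}
In this subsection we assume the hypotheses of Theorem~\ref{thm:main}(a) and, for a contradiction, that $T_*<\infty$. For a large parameter $\Lambda$ put
\[
G:=\Psi(e^{3\Lambda})^{\kappa_1},\qquad \alpha:=\frac2{\nu-2},\qquad \Gamma:=d+1+\alpha .
\]
Note that $\sqrt\Lambda\ll\log G\ll\Lambda$. We call $t\in[T_*/2,T_*)$ \emph{fast} if $F_t\ge H_t$ and $\Lambda\le\log S_t\le2\Lambda$. We also set
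\[
D_t:=\{(x,y):|x|\le2G^\alpha S_t,\ |y|\le G^\alpha S_t\},\qquad V_t:=\int_{|x|\le 2G^\alpha S_t}\omega\dd x .
\]

\begin{lemma}\label{lem:fast}
For large $\Lambda$, every fast time $t$ satisfies
\[
H_t\le G^2,\qquad \Sigma_t\succeq G^{-2d}S_t^2I,\qquad \int_{D_t^c}q_t\dd\pi\le\frac{H_t}4,\qquad
G^{-2}\le \frac{V_t}{S_t^\nu}\le G^{\alpha\nu+1}.
\]
\end{lemma}

The lower bound on $V_t$ says that fast growth needs a large region of low cost. Unless $q$ later becomes very small on this region, its contribution would violate $H\le G^2$. This is what forces a loss of mass.

\begin{lemma}\label{lem:renew}
There is $c_1>0$ such that the following holds for large $\Lambda$. If $r<s<t$ are fast times with $S_s\ge G^\Gamma S_r$ and $S_t\ge G^\Gamma S_s$, then $H_t\ge c_1H_r/(t-r)$.
\end{lemma}

\subsection{Construction of an exploding solution}\label{sec:constr}
We place wells of $f$ at points $x_k$ and Gaussian components of $\rho_0$ at points $y_k$. The drift carries component $k$ into well $k$, where it takes over the weighted law from component $k-1$. During the takeover the weighted covariance is very large in the direction $x_k-x_{k-1}$. These directions cycle through the coordinate axes. As a result, the coordinate used in the previous step stays narrow and keeps the heavier, earlier components out of the earlier wells.

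Let $2<\nu\le d$ and $Q:=2d+4\ge10$. Let $e_k$ be the standard basis vector whose index is congruent to $k$ modulo $d$, and put
\[
R_k:=1!\,2!\cdots k!,\qquad N_k:=(k!)^Q,\qquad \varepsilon_k:=(k!)^{1-Q}.
\]
Fix a large integer $k_0$ and let $u_*:=1+(k_0+1)^{-1}+e^{-k_0-1}$. Set $u_{k_0}:=1$, and for $k>k_0$ set
\[
u_k:=u_*-1/k,\qquad s_k:=u_k-e^{-k}.
\]
Then $s_{k_0+1}=1$, and $s_{k+1}-u_k\ge\frac12(k+1)^{-2}$ for $k>k_0$. For $k\ge k_0$ define
\[
x_k:=\sum_{i=k_0}^kR_ie_i,\qquad y_k:=\sum_{i=k_0}^ku_iR_ie_i,\qquad B_k:=B(x_k,\varepsilon_kR_k).
\]
The balls $B_k\subset\{R_k/2\le|x|\le3R_k\}$ are disjoint. Take a smooth $\chi:\R^d\to[0,1]$ that is supported in $B(0,1)$ and equals one on $B(0,\frac12)$. The data are
\begin{gather}
\beta f(x):=\Big(d+3-(\nu+3)\sum_{k\ge k_0}\chi\Big(\frac{x-x_k}{\varepsilon_kR_k}\Big)\Big)\log\jx,\label{eq:deff}\\
\rho_0:=\frac{\sum_{k\ge k_0}m_k\,\mathcal N(y_k,R_{k_0-1}^2I)}{\sum_{k\ge k_0}m_k},\qquad m_k:=\frac{N_k}{\int_{B_k}\omega\dd x}.\label{eq:defrho}
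\end{gather}

\begin{lemma}\label{lem:data}
For large $k_0$ we have $\sum_km_k\le1$, the bounds \eqref{eq:fprop} hold, and $\rho_0(|y|>R)=O(R^{-\nu}\Psi(R)^{\kappa_2})$. In particular, Assumptions~\ref{asp:f}, \ref{asp:rho} and \ref{asp:nu} are satisfied.
\end{lemma}

We use the time variable $u=e^t$, with $'=\mathrm d/\mathrm du$, and put
\[
A(u):=R_{k_0-1}^2I+u^2\Sigma_t,\qquad b(u):=ua_t,\qquad \zeta_k(u):=ux_k-y_k-b(u).
\]
The density of $\rho_t$ is proportional to $\sum_jm_j\exp(-\frac12\|ux-y_j-b\|_A^2)$, so $\zeta_k$ is the rescaled offset between well $k$ and component $k$. By \eqref{eq:ode},
\begin{equation}\label{eq:uode}
A'=2\lambda^{-1}uK,\qquad \zeta_k'=x_k-M,\qquad \zeta_k-\zeta_{k-1}=(u-u_k)R_ke_k .
\end{equation}
The last identity shows that $\zeta:=\zeta_k$ on $[u_k,u_{k+1})$ defines a continuous function, with $\zeta(1)=0$.

\begin{proposition}\label{prop:relay}
Let $k_0$ be large in terms of $d,\nu,\lambda$. For every $k>k_0$ we have $\log s_k<T_*$, and at $u=s_k$
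\begin{equation}\label{eq:ind}
\|\zeta\|_A\le1-\frac1k,\qquad \Tr A\le k^{-8}R_{k-1}^2,\qquad A\succeq R_{i-1}^2e_ie_i^\top\quad(k-d\le i\le k-1).
\end{equation}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose $T_*<\infty$ and use the notation of Section~\ref{sec:cost}. For large $L$, let $\tau(L)$ be the first time at which the $C^1$ function $\log S_t$ equals $L$. Then $\tau(L)\uparrow T_*$ as $L\to\infty$.

If $L\in[\Lambda,2\Lambda]$ and $\tau(L)$ is not fast, then \eqref{eq:growth} shows that the derivative of $\log S$ at $\tau(L)$ lies in $[0,3C_1\Lambda]$. The times in $[\tau(\Lambda),\tau(2\Lambda)]$ with such a derivative are mapped by $\log S$ onto a set of measure at most $3C_1\Lambda(T_*-\tau(\Lambda))$. For large $\Lambda$ this is at most $\Lambda/2$. Among the remaining levels choose a maximal $\Gamma\log G$-separated set. This gives fast times $t_1<\dots<t_n$ with
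\[
S_{t_{i+1}}\ge G^\Gamma S_{t_i},\qquad n\ge\frac{\Lambda}{4\Gamma\log G}.
\]
Let $m=\lfloor(n-1)/2\rfloor$. Lemmas~\ref{lem:fast} and \ref{lem:renew} and the inequality of arithmetic and geometric means yield
\[
G^2\ge H_{t_{2m+1}}\ge c_0\prod_{i=1}^m\frac{c_1}{t_{2i+1}-t_{2i-1}}\ge c_0\Big(\frac{c_1m}{T_*}\Big)^m .
\]
As $\Lambda\to\infty$ we have $m\ge(1-o(1))\Lambda/(8\Gamma\log G)$, and hence $\log m\ge(\frac12-o(1))\log\Lambda$. Taking logarithms gives
\[
(\log G)^2\ge(1-o(1))\frac{\Lambda\log\Lambda}{32\Gamma}.
\]
But $(\log G)^2=3\kappa_1^2\Lambda\log(3\Lambda)$ and $3\kappa_1^2=3/(100\Gamma)<1/(32\Gamma)$, a contradiction.

(b) Take the data \eqref{eq:deff}--\eqref{eq:defrho}, which have the stated properties by Lemma~\ref{lem:data}. By Proposition~\ref{prop:relay}, the solution exists for $u<u_*$ and $\Tr A(s_k)\to\infty$. Hence $T_*=\log u_*$, which is less than $T$ for large $k_0$.
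\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
Part (i) is part (ii) with $\gamma=0$. If the inequality in (ii) or (iii) holds, then Assumption~\ref{asp:nu} holds with $\nu=\min(p,d)$. In (iii) this is because $\omega\in L^s$ for all $s\ge1/\beta$. Lemma~\ref{lem:growth} then gives $T_*=\infty$.

If the inequality fails, apply Theorem~\ref{thm:main}(b) with $\nu=d-\gamma$ in (ii), and with any $\nu\in(p,(1-\beta)d)$ in (iii). Since $p<\nu$, the law $\rho_0$ belongs to $\PM_p$. In (iii), the function $e^{-f}\le\jx^{-(d-\nu)/\beta}$ is integrable because $d-\nu>\beta d$.
\end{proof}

\section{Conclusion}
For locally Lipschitz costs that are bounded below and nondegenerate initial laws, the mean-field limit of CBS needs $\max(2,d)$ moments in the worst case, within the class $\PM_2$. For $d\ge3$ the critical tail is heavier than $R^{-d}$ by a power of $\Psi(R)$. We have not determined this power, which lies between $\kappa_1$ and $\kappa_2$. The example matches the wells of the cost to concentrations of the initial law, so it does not decide what happens for a regular heavy-tailed initialization such as a Student law.

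\appendix
\section{Proofs of Section~\ref{sec:life}}
\subsection{Proofs of preliminary results}
\begin{proof}[Proof of Lemma~\ref{lem:ode}]
The functions $\omega$, $x_i\omega$ and $x_ix_j\omega$ are continuous and grow at most quadratically. Hence $\M$ and $\Cb$ are $W_2$-continuous, and the right side of \eqref{eq:ode} is continuous for $\Sigma\succeq0$. Extend it to all symmetric $\Sigma$ by using the positive part of $\Sigma$ inside $\eta$. Peano's theorem gives a local solution. For any solution, $e^{2t}\Sigma_t$ is nondecreasing and
\begin{equation}\label{eq:small}
a_t=O(t),\qquad \Sigma_t=2\lambda^{-1}\Cb(\rho_0)\,t+o(t).
\end{equation}
Thus $\Sigma_t\succ0$ for $t>0$. The measure $L_\beta\rho_t$ then has a density, so $K_t\succ0$.

Let $g$ be one of the functions above and $X=e^{-t}\bar\theta_0+a+\Sigma^{1/2}Z$. For $\Sigma\succ0$, differentiating the Gaussian density gives
\begin{align*}
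\nabla_a\E g(X)&=\Sigma^{-1/2}\,\E\big[(g(X)-g(\bar\theta_0))Z\big],\\
\nabla_\Sigma\E g(X)&=\tfrac12\Sigma^{-1/2}\,\E\big[(g(X)-g(\bar\theta_0))(ZZ^\top-I)\big]\,\Sigma^{-1/2}.
\end{align*}
The terms containing $g(\bar\theta_0)$ vanish by independence. These formulas show that the vector field is locally Lipschitz in $(a,\Sigma)$ on $\{\Sigma\succ0\}$.

By dominated convergence, both expectations on the right tend to zero as $(t,a,\Sigma)\to0$. In view of \eqref{eq:small}, the Lipschitz constant on the segment between two solutions at time $t$ is therefore $o(1/t)$. Their distance $\delta(t)=O(t)$ satisfies $\delta(t)\le\int_0^t\delta(s)/(2s)\dd s$ on some interval $(0,t_0]$. The supremum of $\delta(t)/t$ over this interval is finite and at most half of itself, so it is zero. The Picard--Lindel\"of theorem gives uniqueness afterwards.

Finally, a bounded solution on a bounded interval has bounded derivative and can be continued.
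\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix $(x,y)$ and put $v=\Sigma_t^{-1}\xi_t$. By \eqref{eq:ode}, $\dot\xi_t=(x-M_t)-\xi_t$. Therefore
\begin{align*}
\partial_t\log q_t=-v\cdot\dot\xi_t+\tfrac12v^\top\dot\Sigma_tv
&=\lambda^{-1}v^\top K_tv-v\cdot(x-M_t)\\
&\ge-\tfrac\lambda4\|x-M_t\|_{K_t}^2 .
\end{align*}
It follows that $(q_s-q_t)_+\le\frac\lambda4\int_s^t\|x-M_r\|^2_{K_r}q_r\dd r$. Since $M_r$ and $K_r$ are the mean and covariance of $x$ under $q_r\pi/H_r$, we have $\int\|x-M_r\|_{K_r}^2q_r\dd\pi=d\,H_r$. Tonelli's theorem gives the first inequality in \eqref{eq:loss}. In particular $H_s\le H_t+\frac{\lambda d}4\int_s^tH_r\dd r$, and Gr\"onwall's lemma, applied backwards from $t$, gives the second.

Suppose that $T_*<\infty$ and that $\Sigma_t$ is bounded. By \eqref{eq:loss}, $\int\omega\dd\rho_t\ge c$ on $[T_*/2,T_*)$. Hence $|M_t|\le C\int|x|\dd\rho_t\le C(1+|a_t|)$, and $a_t$ is bounded as well. This contradicts Lemma~\ref{lem:ode}. So some diagonal entry of the nondecreasing matrix $e^{2t}\Sigma_t$ tends to infinity.
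\end{proof}

\subsection{Proof of Theorem~\ref{thm:life}}
Write $M^J_t=\M(\rho^J_t)$ and $K^J_t=\Cb(\rho^J_t)$, and put
\[
a^J_t=\int_0^te^{s-t}M^J_s\dd s,\qquad \Sigma^J_t=\frac2\lambda\int_0^te^{2(s-t)}K^J_s\dd s,\qquad
U^j_t=\theta^j_0+\int_0^te^s\sqrt{2\lambda^{-1}K^J_s}\dd W^j_s .
\]
Then $\theta^j_t=a^J_t+e^{-t}U^j_t$. The $U^j$ are mutually orthogonal continuous local martingales with the common bracket $e^{2t}\Sigma^J_t$.

\begin{proof}[Proof of (i)]
Let $\tau_J=T\wedge\inf\{t:|M^J_t-M_t|+\|K^J_t-K_t\|\ge1\}$. Before $\tau_J$ the coefficients have a deterministic bound. For $z\in\R^d$, the processes
\[
\exp\big(\mathrm iz\cdot U^j_t+\tfrac12e^{2t}z^\top\Sigma^J_tz\big),\qquad j=1,\dots,J,
\]
stopped at $\tau_J$, are orthogonal martingales whose increments are bounded in $L^2$ uniformly in $J$. The same is true of $|U^j_t|^2-e^{2t}\Tr\Sigma^J_t$. By Doob's inequality and the law of large numbers at time zero, their averages over $j$ converge to $\int e^{\mathrm iz\cdot y}\dd\rho_0$ and $\int|y|^2\dd\rho_0$ respectively, uniformly on $[0,\tau_J]$ and in probability.

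From any subsequence, extract one along which these limits hold almost surely for all $z\in\mathbb Q^d$, and fix such an outcome. The stopped paths $(a^J,\Sigma^J)$ are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, it suffices to consider further subsequences along which they converge uniformly to some $(\tilde a,\tilde\Sigma)$ and $\tau_J\to\tau$.

Let $t_J\le\tau_J$ with $t_J\to t$. The empirical law of the $U^j_{t_J}$ converges in $W_2$ to $\rho_0*\mathcal N(0,e^{2t}\tilde\Sigma_t)$, because its second moment converges and so does its characteristic function at rational points. Hence
\begin{equation}\label{eq:seq}
W_2\big(\rho^J_{t_J},\eta[t,\tilde a_t,\tilde\Sigma_t]\big)\to0 .
\end{equation}
By continuity of $\M$ and $\Cb$ and dominated convergence, $(\tilde a,\tilde\Sigma)$ solves \eqref{eq:ode} on $[0,\tau]$. By uniqueness, the limit in \eqref{eq:seq} is $\rho_t$.

Taking $t_J=\tau_J$ shows that the coefficient error at $\tau_J$ tends to zero, so $\tau_J=T$ for large $J$. Since $(t_J)$ was arbitrary and $t\mapsto\rho_t$ is continuous, the convergence is uniform on $[0,T]$.
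\end{proof}

\begin{proof}[Proof of (ii)]
By Lemma~\ref{lem:loss} we may assume that $(\Sigma_t)_{11}\to\infty$ as $t\uparrow T_*$. Let $X^j$ be the first coordinate of $U^j$. Fix $\delta\in(0,1)$, and choose $L$ so large that $\vartheta:=2e^{2T}r^2/L^2$ satisfies $\vartheta^{\delta/2}\le1/4$.

The first marginal of $\rho_t$ is a convolution with a Gaussian of variance $(\Sigma_t)_{11}$. We can thus fix $t_0<T_*$ such that the law of $e^{t_0}x_1$ under $\rho_{t_0}$ has a density bounded by $\delta/(8L)$. Weak convergence to a continuous law implies uniform convergence of distribution functions. By (i), with probability tending to one, no interval of length $2L$ contains more than $\delta J/2$ of the points $X^j_{t_0}$. We condition on the history up to $t_0$ and work on this event.

For $I\subset\{1,\dots,J\}$ of size $n=\lceil\delta J\rceil\ge4$, let $Y^I_t$ be the projection of $(X^j_t)_{j\in I}$ onto the orthogonal complement of the constant vectors. At least half of the points $X^j_{t_0}$, $j\in I$, are at distance at least $L$ from their average, so $|Y^I_{t_0}|^2\ge nL^2/2$. If the particles in $I$ lie in a ball of radius $r$ at a time $t\le T$, then $|Y^I_t|^2\le ne^{2T}r^2$.

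The local martingale $Y^I$ lives in dimension $n-1$, and its bracket is a multiple of the identity. Hence $|Y^I|^{3-n}$, stopped when $|Y^I|^2$ reaches $ne^{2T}r^2$, is a bounded martingale. That level is therefore reached with probability at most $\vartheta^{(n-3)/2}\le\vartheta^{-3/2}4^{-J}$. There are at most $2^J$ sets $I$. So the probability that some ball of radius $r$ contains $\delta J$ particles at some time in $[t_0,T]$ tends to zero.
\end{proof}

\section{Proofs of Section~\ref{sec:tail}}
\subsection{Proofs of the growth estimates}
\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The bound $H_t\ge c_0$ follows from \eqref{eq:loss}. We drop the index $t$. Since $\omega\le1$ and $\sqrt{\det\Sigma}\le S^d$, for $z\ge0$ we have
\begin{equation}\label{eq:gauss}
\int_{\|\xi\|_\Sigma>z}(1+\|\xi\|_\Sigma^2)\,q\dd\pi\le CS^de^{-z^2/4}.
\end{equation}
The choice $z^2=4d\log S$ gives $\int\|\xi\|_\Sigma^2\,q\dd\pi\le4dH\log S+C$. By \eqref{eq:ode} and the inequality $|x|\le|y|+S+S\|\xi\|_\Sigma$,
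\[
\frac{\mathrm d}{\mathrm dt}S^2\le|M|^2+\frac2\lambda\Tr K\le\frac CH\int|x|^2q\dd\pi\le CS^2\Big(\log S+\frac FH\Big).
\]
This is the second bound in \eqref{eq:growth}.

For fixed $y$ and $s\in(0,1)$, the set $\{x:q(x,y)>s\}$ has volume $C\ell^d(\log(1/s))^{d/2}$. Applying Assumption~\ref{asp:nu} and integrating over $s$ gives $\int q(x,y)\omega(x)\dd x\le C\ell^\nu$. The third bound follows.

If $\rho_0\in\PM_{\max(2,\nu)}$, the third bound and $\ell\le S$ show that $F$ is bounded. The second bound then keeps $\log S$ bounded up to $T_*$, which contradicts $T_*<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
For every $\epsilon>0$ the function $R^{-\epsilon}\Psi(R)^{\kappa_1}$ is eventually decreasing. Since $\nu>2$, integrating the tail bound gives
\begin{equation}\label{eq:tail2}
\int_{|y|>R}|y|^2\dd\rho_0\le CR^{2-\nu}\Psi(R)^{\kappa_1}\le CGR^{2-\nu}\qquad(e^\Lambda\le R\le e^{3\Lambda}).
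\end{equation}
Constants do not depend on $\Lambda$, so each of them is eventually smaller than $G$.

At a fast time, \eqref{eq:growth} and \eqref{eq:tail2} give $c_0\le H\le F\le CG(\ell/S)^\nu$. Hence $H\le G^2$ and $\ell\ge S/G$. All eigenvalues of $\Sigma^{1/2}$ are at most $S$, so the smallest is at least $\ell^d/S^{d-1}\ge G^{-d}S$.

Next we claim that
\begin{equation}\label{eq:out}
\int_{D^c}\big(1+|y|^2/S^2\big)\,q\dd\pi\le c_0/4\le H/4 .
\end{equation}
By \eqref{eq:tail2} and $\int q\omega\dd x\le CS^\nu$, the region $|y|>G^\alpha S$ contributes at most $CG^{1-\alpha(\nu-2)}=C/G$. On the rest of $D^c$ we have $\|\xi\|_\Sigma\ge|\xi|/S> G^\alpha-1$. By \eqref{eq:gauss}, that part contributes at most $CG^{2\alpha}e^{2d\Lambda}e^{-(G^\alpha-1)^2/4}$. Both terms tend to zero, because $G^\alpha\ge\Lambda$ for large $\Lambda$. This proves \eqref{eq:out}.

Since $F\ge H$, the part of $F$ coming from $D$ is at least $3c_0/4$. Since $q\le1$, that part is at most $CVGS^{-\nu}$ by \eqref{eq:tail2}. Hence $V\ge G^{-2}S^\nu$. The upper bound on $V$ follows from Assumption~\ref{asp:nu}.
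\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:renew}]
We use Lemma~\ref{lem:fast} at all three times. For large $\Lambda$ we have $\pi(D_s)\ge V_s/2$, while $\int q_t\dd\pi\le G^2$. So at some point of $D_s$,
\[
q_t\le2G^2/V_s=:e^{-z^2/2},
\]
and the bounds on $V_s$ give $1\le z\le C\sqrt\Lambda$. Over $D_s$, the vector $\xi_t$ varies by at most $6G^\alpha S_s\le G^{-d}S_t$. Thus $\|\xi_t\|_{\Sigma_t}$ varies by at most one, and it is at least $z-1$ on all of $D_s$. Since $\sqrt\Lambda\ll\log G$ and $(d+1)\nu>8$, we obtain on $D_r\subset D_s$
\[
q_t\le e^{z}\,\frac{2G^2}{V_s}\le\frac{G^3}{V_s}\le G^5S_s^{-\nu}\le G^{5-\Gamma\nu}S_r^{-\nu}\le G^{-\alpha\nu-3}S_r^{-\nu}.
\]

Let $E$ be the subset of $D_r$ on which $q_r\ge H_r/(4V_r)$. Each of $D_r^c$ and $D_r\setminus E$ has $q_r\pi$-measure at most $H_r/4$, so $\int_Eq_r\dd\pi\ge H_r/2$. On $E$ we have $q_r\ge G^{-\alpha\nu-2}S_r^{-\nu}\ge2q_t$. Now \eqref{eq:loss} gives
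\[
\frac{H_r}4\le\int(q_r-q_t)_+\dd\pi\le\frac{\lambda d}4e^{\lambda dT_*/4}(t-r)H_t .\qedhere
\]
\end{proof}

\subsection{Proofs for the construction}
\begin{proof}[Proof of Lemma~\ref{lem:data}]
The bounds on $f$ follow from the disjointness of the balls, and they imply Assumption~\ref{asp:nu}. Outside the balls, $\beta\nabla f=(d+3)x/\jx^2$. On $B_k$ we have $|\nabla f|\le C\log R_k/(\varepsilon_kR_k)$, which is bounded because $\log R_k\sim\frac12k^2\log k$. This proves \eqref{eq:fprop}.

On the concentric ball of half the radius of $B_k$ we have $\omega=\jx^{\nu-d}$. Hence $\int_{B_k}\omega\dd x\ge c\varepsilon_k^dR_k^\nu$, with $c$ independent of $k_0$. Since $Q+d(Q-1)=\kappa_2/2$,
\[
m_k\le C(k!)^{\kappa_2/2}R_k^{-\nu}.
\]
The ratio of consecutive right sides tends to zero. So $\sum_{j\ge k}m_j$ obeys a bound of the same form, and $\sum_jm_j\le1$ for large $k_0$.

Let $8R_{k-1}\le R<8R_k$ with $k$ large. The components with $j<k$ have $|y_j|\le R/2$ and a fixed covariance, so they give mass $o(R^{-\nu})$ to $\{|y|>R\}$. The other components have total mass $O((k!)^{\kappa_2/2}R^{-\nu})$. Finally, $\log\Psi(R)\ge\log\Psi(R_{k-1})\sim k\log k$, so $k!\le\Psi(R)^2$. This proves the tail bound, and $\rho_0\in\PM_2$ because $\nu>2$.
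\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relay}]
In this proof all constants, including those in $O(\cdot)$, depend only on $d,\nu,\lambda$. Inequalities between explicit functions of $k$ hold because $k>k_0$ is large. We write $\|\cdot\|=\|\cdot\|_{A(u)}$. This norm is nonincreasing in $u$, since $A$ is nondecreasing.

For $k=k_0+1$ we have $s_k=1$, $\zeta=0$ and $A=R_{k_0-1}^2I$, so \eqref{eq:ind} holds. Assume the claim for some $k$. Averaging the last $d$ inequalities in \eqref{eq:ind} and using $R_k/R_{k-d-1}\le(k!)^{d+1}$ gives
\begin{equation}\label{eq:floor}
A(s_k)\succeq\frac{k!}{d}\,\varepsilon_kR_k^2\,I .
\end{equation}
Thus $A(s_k)$ dominates every symmetric matrix of size $O(\varepsilon_kR_k^2)$. Also, for $u\ge s_k$, every vector of length $O(\varepsilon_kR_k)$ has $\|\cdot\|\le e^{-k}$.

Consider the largest interval in $[s_k,s_{k+1}]$, starting at $s_k$, on which the solution exists and
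\begin{equation}\label{eq:boot}
\|\zeta\|\le1,\qquad \Tr A\le k^{-8}R_k^2,\qquad e_{k-1}^\top Ae_{k-1}\le2k^{-8}R_{k-1}^2 .
\end{equation}
These inequalities are strict at $s_k$. In Steps 1--3, $u$ belongs to this interval. Let $h=k-1$ for $u<u_k$ and $h=k$ for $u\ge u_k$, so that $\zeta=\zeta_h$.

\medskip\noindent\textbf{1. Separation of components and wells.}
We show that for $l,j\ge k_0$ with $(l,j)\notin\{(k-1,k-1),(k,k)\}$,
\begin{equation}\label{eq:sep}
\|ux-y_j-b\|\ge\tfrac16\max(l,j,k)^2\qquad(x\in B_l).
\end{equation}
Write $ux-y_j-b=\zeta+w$, where
\[
w=u(x-x_l)+\sum_{i\ge k_0}g_iR_ie_i,\qquad
g_i=\begin{cases}u_i\one_{i>j}-u\one_{i>l},&i\le h,\\ u\one_{i\le l}-u_i\one_{i\le j},&i>h.\end{cases}
\]
Let $n=\max(l,j,k-1)$. There are three cases.
\begin{itemize}
\item If $n>k$, then $g_n\in\{u,-u_n,u-u_n\}$ and $u\le s_n$. So $|g_n|\ge e^{-n}$. Also $e_n^\top Ae_n\le R_{n-1}^2$.
\item If $n=k$, then exactly one of $l,j$ equals $k$. So $|g_n|\ge1$. Also $e_n^\top Ae_n\le k^{-8}R_n^2$.
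\item If $n=k-1$, then $k_0\le\min(l,j)<k-1$ and $g_n\in\{u_n,-u,u_n-u\}$. So $|g_n|\ge s_k-u_{k-1}\ge\frac12k^{-2}$. Also $e_n^\top Ae_n\le2k^{-8}R_n^2$.
\end{itemize}
We have $|g_i|\le2$ for all $i$, $g_i=0$ for $i>n+1$, and $e_{n+1}\perp e_n$. Moreover $u|x-x_l|\le R_{n-1}$. Therefore
\[
|e_n\cdot w|\ge|g_n|R_n-5R_{n-1}\ge\tfrac12|g_n|R_n .
\]
By the Cauchy--Schwarz inequality, $\|w\|\ge|e_n\cdot w|/(e_n^\top Ae_n)^{1/2}$. In the three cases this is at least $e^{-n}n!/2$, $k^4/2$ and $k^2/(4\sqrt2)$ respectively. Subtracting $\|\zeta\|\le1$ proves \eqref{eq:sep}.

\medskip\noindent\textbf{2. Reduction to two points.}
The measure $L_\beta\rho_t$ is the normalization of
\[
\mu(\mathrm dx)=\sum_jm_j\,e^{-\frac12\|ux-y_j-b\|^2}\omega(x)\dd x .
\]
For $i\in\{k-1,k\}$, let $P_i$ be the mass that the term $j=i$ gives to $B_i$. On $B_i$ we have $\|u(x-x_i)\|\le1$ by \eqref{eq:floor}. The definition of $m_i$ thus yields
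\begin{equation}\label{eq:P}
N_i\,e^{-\frac12(\|\zeta_i\|+1)^2}\le P_i\le N_i .
\end{equation}
In particular $P_h\ge e^{-2}N_{k-1}\ge1/\varepsilon_k$. Let $\tilde\mu$ be what remains of $\mu$ after removing these two pieces. By \eqref{eq:sep} and $\sum_jm_j\le1$,
\[
\int\jx^2\dd\tilde\mu\le\int\jx^{-d-1}\dd x+C\sum_{l\ge1}R_l^{d+2}e^{-l^4/72}\le C .
\]

Put $\psi:=1-P_h/(P_{k-1}+P_k)$. Compare $L_\beta\rho_t$ with the law on $\{x_{k-1},x_k\}$ that gives mass $1-\psi$ to $x_h$. By the bounds just obtained, their first moments differ by $O(\varepsilon_kR_k)$ and their second moments by $O(\varepsilon_kR_k^2)$. Hence \eqref{eq:uode} becomes
\begin{equation}\label{eq:two}
\zeta'=\pm\psi R_ke_k+O(\varepsilon_kR_k),\qquad
A'=2\lambda^{-1}u\,\psi(1-\psi)R_k^2e_ke_k^\top+O(\varepsilon_kR_k^2).
\end{equation}
Since $N_k/N_{k-1}=k^Q$ and $\|\zeta_h\|\le1$, estimate \eqref{eq:P} also gives
\begin{equation}\label{eq:psi}
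1-\psi\ge ck^{-Q}\quad(u<u_k),\qquad \psi\le Ck^{-Q}\quad(u\ge u_k).
\end{equation}

\medskip\noindent\textbf{3. Improving the bounds \eqref{eq:boot}.}
Set
\[
I_1=\int_{s_k}^{u\wedge u_k}\psi\dd v,\qquad I_2=\int_{u\wedge u_k}^u\psi\dd v,\qquad
\sigma(u)=\frac2\lambda\int_{s_k}^uv\,\psi(1-\psi)\dd v .
\]
Then $I_1\le u_k-s_k=e^{-k}$. By \eqref{eq:psi} and $Q\ge10$,
\[
I_2\le Ck^{-10},\qquad c(k^{-Q}I_1+I_2)\le\sigma\le Ck^{-10}.
\]
Integrating \eqref{eq:two} and using \eqref{eq:floor},
\begin{equation}\label{eq:A}
A(u)=A(s_k)+\sigma R_k^2e_ke_k^\top+O(\varepsilon_kR_k^2)\succeq\sigma R_k^2e_ke_k^\top .
\end{equation}
Testing this inequality with the vector $A^{-1}e_k$ gives $\sigma\|R_ke_k\|^2\le1$. Consequently
\[
(I_1+I_2)\|R_ke_k\|\le C(k^QI_1)^{1/2}+CI_2^{1/2}\le Ck^{-5}.
\]
From \eqref{eq:ind}, \eqref{eq:two} and \eqref{eq:A} we now obtain
\begin{align*}
\|\zeta(u)\|&\le1-k^{-1}+Ck^{-5}+e^{-k}\le1-(k+1)^{-1},\\
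\Tr A(u)&\le k^{-8}R_{k-1}^2+Ck^{-10}R_k^2\le(k+1)^{-8}R_k^2,\\
e_{k-1}^\top A(u)e_{k-1}&\le k^{-8}R_{k-1}^2+C\varepsilon_kR_k^2\le\tfrac32k^{-8}R_{k-1}^2 .
\end{align*}
All three bounds are strictly better than \eqref{eq:boot}. By Lemma~\ref{lem:loss}, the solution cannot cease to exist while $A$ is bounded. The interval is therefore all of $[s_k,s_{k+1}]$, and the first two inequalities of \eqref{eq:ind} hold for $k+1$.

\medskip\noindent\textbf{4. Growth in the direction $e_k$.}
On $[u_k,u_k+e^{-k}]\subset[u_k,s_{k+1}]$ consider
\[
\delta(u):=\|\zeta_k-\zeta_{k-1}\|=(u-u_k)\|R_ke_k\|,
\]
which vanishes at $u_k$. As long as $\delta\le1$, we have $\|\zeta_{k-1}\|\le2$, and \eqref{eq:P} gives $\psi\ge ck^{-Q}$. Up to that time,
\[
\sigma(u)\ge ck^{-Q}(u-u_k),\qquad \delta(u)^2\le\frac{(u-u_k)^2}{\sigma(u)}\le Ck^Qe^{-k}\le\frac12 .
\]
By continuity, $\delta\le1$ on the whole interval. Hence $\sigma(s_{k+1})\ge ck^{-Q}e^{-k}\ge(k!)^{-2}$, and \eqref{eq:A} gives $A(s_{k+1})\succeq R_{k-1}^2e_ke_k^\top$. The lower bounds for $k+1-d\le i\le k-1$ persist because $A$ is nondecreasing. This completes the induction.
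\end{proof}

\section{Additional result used in the proofs}
\begin{theorem}[{\cite[Theorem 2.2]{ghv}}]\label{thm:ghv}
Let $f:\R^d\to\R$ be locally Lipschitz and $J\ge1$. For every initial configuration independent of the Brownian motions, \eqref{eq:part} has a unique strong solution on $[0,\infty)$, and its paths are almost surely continuous.
\end{theorem}

\end{document}
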